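# Sharp Worst-Case Bounds for Mesh and Finite-Rank Approximation of a Linear Continuous Transportation Problem

Claude

*Autonomous unpublished manuscript*

Soil is to be moved between two bounded regions of $\mathbb R^d$, $d\ge2$, and no haul may exceed a given Euclidean length. Andjel, Lopes, and Martinez enclosed the largest movable volume between the values of two linear programs on a square grid. We determine how narrow this enclosure can be made, in the worst case, with $N$ arbitrary cells adapted to the data. For planar densities in the unit ball of $L^p$ the width is of order $N^{-\min\{2/3,\,2-2/p\}}$, against $N^{-(1-1/p)/2}$ for the best mesh fixed in advance. The lower bound holds for all feasible plans of rank $N$, and the barrier $N^{-2/3}$ persists for smooth densities.

## 1. Introduction

We study the limits of a numerical method that was devised for earthwork.

Let $d\ge 2$ and $\Omega=[-R,R)^d$, with $R\ge3$. The *data* are two nonnegative integrable functions $\varphi,\psi$ vanishing outside $\Omega$. A *plan* is a function $f\in L^1(\mathbb R^d\times\mathbb R^d)$ such that, almost everywhere,

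$$f(x,y)\ge0,\qquad f(x,y)=0\quad\text{if } |x-y|>1, \tag{1}$$

$$\int f(x,y)\,dy\le\varphi(x),\qquad \int f(x,y)\,dx\le\psi(y). \tag{2}$$

The quantity sought is the supremum $z$ of $V(f)=\iint f$ over all plans. Here $\varphi$ is the soil available, $\psi$ is the room for it, and the longest permitted haul has been scaled to 1. The same quantity determines the optimal adversarial risk in binary classification [2, 9].

Andjel, Lopes, and Martinez [1] divided the plane into squares and obtained one linear program whose value lies above $z$ and another whose value lies below. They proved that the gap tends to zero with the side of the squares, and gave no rate. A rate follows routinely from volume estimates for parallel sets [8]: with $N$ equal cubes and bounded data, the gap is $O(N^{-1/d})$.

The smaller of the two values comes from a plan of rank at most $N$. Transport plans of low rank were studied by Forrow et al. [7]. For Lipschitz costs, Scetbon and Cuturi [10] bounded their error by $O(N^{-1/(2d)})$, and by $O(N^{-1/d})$ when an optimal map exists. Those estimates do not cover the constraint (1). For the present problem we know of no earlier lower bound for general meshes or for plans of finite rank, and of no mesh shown to improve on the order of the uniform grid.

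We construct examples in which no mesh of $N$ cells, and no plan of rank $N$, has an error of smaller order than $N^{-2/(d+1)}$. We also show that adapted meshes reach this order whenever one density belongs to $L^{(d+1)/2}$, and we find the exact worst-case order below this critical exponent. The lower bounds concern feasible plans of finite rank, and do not exclude other ways of estimating $z$. The upper bound is an existence theorem: its mesh is built from a nearly optimal plan, and its cells need not be convex.

We use the following conventions. The symbol $|\cdot|$ stands for the Euclidean norm of a vector and the Lebesgue measure of a set, and $e_1,\dots,e_d$ is the standard basis. We write $\varphi(E)=\int_E\varphi$, and $0/0=0$. Positive constants $c,C$ depend only on $d$ and $R$, and may change from line to line. Finally,

$$q=(d+1)/2 .$$

## 2. Main Results

A *mesh of size* $N$ is a pair $\mathcal M=(\mathcal P,\mathcal Q)$ of partitions of $\Omega$, each into at most $N$ nonempty Borel cells. Consider the program

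$$\text{maximize }\sum_{P\in\mathcal P,\,Q\in\mathcal Q}\xi_{PQ}\quad\text{s.t.}\quad \xi_{PQ}\ge0,\quad\sum_Q\xi_{PQ}\le\varphi(P),\quad\sum_P\xi_{PQ}\le\psi(Q),$$

in which $\xi_{PQ}=0$ unless the pair $(P,Q)$ is *allowed*. In problem (P1) a pair is allowed if $\inf_{P\times Q}|x-y|\le1$, and in (P2) if $\sup_{P\times Q}|x-y|\le1$. Call their values $z^+(\mathcal M)$ and $z^-(\mathcal M)$. For square grids these are the two values of [1]. Put

$$G(\mathcal M)=z^+(\mathcal M)-z^-(\mathcal M),\qquad G_N=\inf\{G(\mathcal M):\mathcal M\text{ of size }N\}.$$

A plan has *rank at most* $N$ if $f(x,y)=\sum_{k=1}^N\alpha_k(x)\beta_k(y)$ almost everywhere, with measurable factors of arbitrary sign. This includes every plan expanded in $N$ basis functions of $x$, such as polynomials or splines of any degree. Let $z_N$ be the supremum of $V$ over these plans.

As in [1], integrating a plan over the sets $P\times Q$ gives a feasible point of (P1). A feasible point of (P2) gives the plan

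$$f(x,y)=\frac{\xi_{PQ}\,\varphi(x)\psi(y)}{\varphi(P)\psi(Q)},\qquad x\in P,\ y\in Q, \tag{3}$$

which has the same value and rank at most $N$. Hence $z^-(\mathcal M)\le z_N\le z\le z^+(\mathcal M)$, and so $z-z_N\le G_N$.

The error is governed by a form of the $K$-functional of the pair $(L^1,L^q)$, which depends only on the distribution of $\psi$:

$$K_N(\psi)=\inf_{\lambda\ge0}\Big\{\|(\psi-\lambda)_+\|_1+N^{-1/q}\|\min(\psi,\lambda)\|_q\Big\}.$$

**THEOREM 1.** *The following hold for every $N\ge1$.*

(a) *Let $g\ge0$ be nonincreasing and integrable on $(0,1)$. If $\varphi(x)=g(x_1)1_{(0,1)^d}(x)$ and $\psi=\varphi(\cdot-e_1)$, then*
$$G_N\ge z-z_N\ge K_N(\psi)/34 .$$

(b) *Let $\varphi$ be bounded and vanish outside $[0,1]^d$, with $\|\varphi\|_1>0$, and let $\psi=\varphi(\cdot-e_1)$. Then $z-z_N\ge c_\varphi N^{-2/(d+1)}$, where $c_\varphi>0$ does not depend on $N$.*

(c) *For all data, $G_N\le C K_N(\psi)$.*

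Every distribution of an integrable density carried by a set of measure at most 1 occurs in (a). For each of them, one pair of densities shows that (c) is sharp for all $N$ at once. Part (b) applies in particular to $C^\infty$ data.

**COROLLARY.** *Let $1\le p\le\infty$. The suprema of $G_N$ and of $z-z_N$, over data with $\|\varphi\|_p,\|\psi\|_p\le1$, both lie between $cN^{-\gamma}$ and $CN^{-\gamma}$, where*
$$\gamma=\min\Big\{\frac2{d+1},\ \frac2{d-1}\Big(1-\frac1p\Big)\Big\}.$$

The second theorem shows that neither fixed meshes nor adaptive cubes suffice for this.

**THEOREM 2.** *Let $1\le p\le\infty$.*

(a) *The mesh of $N=n^d$ equal cubes satisfies $G(\mathcal M)\le CN^{-(1-1/p)/d}\|\psi\|_p$ for all data.*

(b) *For every mesh of size $N$ there are data with $\|\varphi\|_p=\|\psi\|_p=1$ and $G(\mathcal M)\ge cN^{-(1-1/p)/d}$.*

(c) *Let $\varphi=1_{(0,1)^d}$ and $\psi=\varphi(\cdot-e_1)$. If $\mathcal M$ has size $N$ and $\mathcal P$ consists of axis-parallel cubes of any sizes, then $G(\mathcal M)\ge cN^{-1/d}$.*

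The proofs rest on six lemmas. We shall use the max-flow min-cut theorem [6] in the form

$$z^\pm(\mathcal M)=\min\{\varphi(A^c)+\psi(B^c)\}. \tag{4}$$

The minimum is over all *cuts* of the problem in question: $A$ is a union of cells of $\mathcal P$, $B$ is a union of cells of $\mathcal Q$, and no pair $P\subset A$, $Q\subset B$ is allowed.

**LEMMA 1.** *For the mesh of $n^d$ equal cubes, $G(\mathcal M)\le\psi(E)$ for some set $E$ with $|E|\le C/n$. Consequently, for each $\varepsilon>0$ there are finite unions of cubes $A,B$ with $\operatorname{dist}(A,B)>1$ and $\varphi(A^c)+\psi(B^c)\le z+\varepsilon$.*

*Proof.* Let $h$ be the diameter of the cubes. If $h>1/8$, take $E=\Omega$. Otherwise let $(A,B)$ be a minimal cut of (P2), and put $A_r=\{y:\operatorname{dist}(y,A)\le r\}$. Then $B$ misses $A_{1-3h}$. Deleting from $B$ the cubes at distance at most 1 from $A$ gives a cut of (P1), and the deleted cubes lie in $E=A_{1+h}\setminus A_{1-3h}$. By [8, Theorem 1], for bounded $A$ and $r,t>0$,
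$$|A_{r+t}\setminus A_r|\le 2^{2d-1}|A_r|\big((1+t/r)^d-1\big).$$
Hence $|E|\le Ch$, and (4) gives the first assertion. It follows that $z^+(\mathcal M)\to z$ as $n\to\infty$. A minimal cut of (P1) for large $n$ gives the second. ∎

**LEMMA 2.** *If $\psi=\varphi(\cdot-e)$ with $|e|=1$, then $z=\|\varphi\|_1$.*

*Proof.* Clearly $z\le\|\varphi\|_1$. Let $k$ be a probability density on $\{v:|v|\le1,\ |v-e|\le\eta\}$. Then $k(y-x)\min\{\varphi(x),\psi(y)\}$ is a plan, of value at least $\|\varphi\|_1-\sup_{|u|\le\eta}\|\varphi-\varphi(\cdot+u)\|_1$. Let $\eta\downarrow0$. ∎

Given $a_0<\dots<a_n$, put
$$w_j=a_j-a_{j-1},\qquad S_j=\{x:a_{j-1}<x_1\le a_j\},\qquad H_j=\{y:y_1>a_{j-1}+1\}.$$
Divide the slab $S_j$ into the *bricks*
$$(a_{j-1},a_j]\times\sqrt{w_j}\,\big(k+[0,1)^{d-1}\big),\qquad k\in\mathbb Z^{d-1}.$$
A brick has the proportions of a spherical cap. Caps produce the exponent $2/(d+1)$ also in Schmidt's lower bound for discrepancy with respect to convex sets [11].

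**LEMMA 3.** *Let $\psi=\varphi(\cdot-e_1)$, and let $f$ be a plan of rank at most $N$ with $V(f)\ge\|\varphi\|_1-\Delta$. There is a union $E$ of at most $4^{d-1}N$ bricks such that $\varphi(S_j\setminus E)\le\Delta$ for every $j$.*

*Proof.* Call a brick $U\subset S_j$ active if $\iint_{U\times H_j}f>0$, and let $E$ be the union of the active bricks. The plan leaves at most $\Delta$ of the mass of $\psi$ unused. So $H_j$ receives at least
$$\psi(H_j)-\Delta=\varphi(\{x_1>a_{j-1}\})-\Delta .$$
By (1), all of this comes from $\{x_1>a_{j-1}\}$. None of it comes from $S_j\setminus E$. Therefore $\varphi(S_j\setminus E)\le\Delta$.

Let $U_1,\dots,U_M$ be distinct active bricks whose indices $k$ are congruent modulo 4. It suffices to show that $M\le N$. Say $U_i\subset S_{j(i)}$, with $j(1)\le\dots\le j(M)$. Choose $(x^i,y^i)\in U_i\times H_{j(i)}$ with $f(x^i,y^i)>0$. The possible choices form a set of positive measure in $\mathbb R^{2dM}$. By Fubini's theorem we may therefore require that (1) and the rank representation hold at all the points $(x^i,y^l)$.

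We claim that $f(x^i,y^l)=0$ for $i<l$. If $j(i)<j(l)$, this holds because $y^l_1-x^i_1>1$. Suppose that $j(i)=j(l)=j$, and write $\hat x=(x_2,\dots,x_d)$. Every $x\in S_j$ with $|x-y^l|\le1$ satisfies
$$|\hat x-\hat y^l|^2\le1-(y^l_1-x_1)^2\le2\big(1-(y_1^l-x_1)\big)<2w_j .$$
The point $x^l$ is of this kind, and $|\hat x^i-\hat x^l|\ge3\sqrt{w_j}>2\sqrt{2w_j}$. Hence $|x^i-y^l|>1$, which proves the claim.

The matrix $(f(x^i,y^l))$ is thus triangular with positive diagonal. Its rank is at most $N$, so $M\le N$. ∎

For the upper bound we group hauls rather than points. To a haul $\omega=(x,y)$ attach its midpoint $m=(x+y)/2$ and its displacement $v=y-x$. Primes and indices on $\omega$ carry over to $x,y,m,v$. Let
$$W=\{\omega\in\mathbb R^{2d}:\tfrac12\le|v|\le1\},\qquad W_0=W\cap(\Omega\times\Omega),$$
and give $W$ the measure $d\sigma=dm\,dv$. Define
$$\tau(\omega,\omega')=(v+v')\cdot(m'-m),$$
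$$\rho(\omega,\omega')=\max\Big\{|m-m'|,\ |v-v'|,\ |\tau(\omega,\omega')|^{1/2},\ \big||v|^2-|v'|^2\big|^{1/2}\Big\}.$$
This is modelled on the gauge of the Heisenberg group [5]. Put $\mathcal B(\omega,r)=\{\omega'\in W:\rho(\omega,\omega')\le r\}$ and $\nu=2d+2$.

For $0<r\le1$, let $T(\omega,r)\subset\mathbb R^d$ be a closed rectangular box centred at 0, with half-side $3r^2$ along $v$ and $2r$ in the other $d-1$ directions. Its volume is $c_1r^{d+1}$, where $c_1=6\cdot4^{d-1}$.

**LEMMA 4.** *The function $\rho$ is a metric on $W$, and*

$$|v\cdot(m'-m)|\le\rho(\omega,\omega')^2, \tag{5}$$

$$\mathcal B(\omega,r)\subset\big(x+T(\omega,r)\big)\times\big(y+T(\omega,r)\big)\qquad(0<r\le1), \tag{6}$$

$$\sigma(\mathcal B(\omega,r))\le Cr^\nu\quad(r>0),\qquad\sigma(\mathcal B(\omega,r))\ge cr^\nu\quad(0<r\le1). \tag{7}$$

*Proof.* Since $\tau$ is antisymmetric, $\rho$ is symmetric. For three hauls, with the obvious abbreviations,
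$$\tau_{12}+\tau_{23}-\tau_{13}=(v_2-v_3)\cdot(m_2-m_1)+(v_2-v_1)\cdot(m_3-m_2).$$
So $|\tau_{13}|\le(\rho_{12}+\rho_{23})^2$. The other three entries of $\rho$ satisfy the triangle inequality separately. Thus $\rho$ is a metric.

The identities
$$2v\cdot(m'-m)=\tau-(v'-v)\cdot(m'-m),\qquad 2v\cdot(v'-v)=|v'|^2-|v|^2-|v'-v|^2$$
give (5) and $|v\cdot(v'-v)|\le\rho^2$. Since $x=m-v/2$, $y=m+v/2$, and $|v|\ge1/2$, we obtain (6).

Let $r\le1$. The vectors $v'$ that occur in $\mathcal B(\omega,r)$ form a set of volume comparable to $r^2\cdot r^{d-1}$, as polar coordinates show. For each of them, $m'-m$ ranges over
$$\{u:|u|\le r,\ |(v+v')\cdot u|\le r^2\}.$$
This set has volume at least $cr^{d+1}$, because $|v+v'|\le2$. If $r\le1/2$, then $|v+v'|\ge1/2$ and its volume is at most $Cr^{d+1}$. For $r>1/2$ we simply have $\sigma(\mathcal B(\omega,r))\le Cr^d\le Cr^\nu$. ∎

Call a finite family $(\omega_k,r_k)\in W_0\times(0,1]$ *$\kappa$-graded* if the balls $\mathcal B(\omega_k,r_k/3)$ are disjoint and $|r_j-r_k|\le\kappa\rho(\omega_j,\omega_k)$ for all $j,k$. Subfamilies inherit this property. Put
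$$X_k=x_k+T(\omega_k,r_k),\qquad Y_k=y_k+T(\omega_k,r_k).$$
The next lemma says that the groups blocked by a single cut are as sparse as the pieces of a hypersurface.

**LEMMA 5.** *There is $\kappa=\kappa(d)\in(0,1/8]$ with the following property. If a family is $\kappa$-graded, and every product $X_j\times Y_k$ contains a pair of points at distance greater than 1, then $\sum_k r_k^{d-1}\le C$.*

*Proof.* The constants $C_1,C_2,C_3$ below depend only on $d$, and not on $\kappa$. Fix $j,k$, and put
$$a=|m_j-m_k|,\quad b=|v_j-v_k|,\quad r=\max(r_j,r_k),\quad\tau=\tau(\omega_j,\omega_k),\quad s_k=1-|v_k|^2\ge0 .$$
From $y_k-x_j=(v_j+v_k)/2+m_k-m_j$ we get
$$|y_k-x_j|^2=1-\frac{s_j+s_k}2-\frac{b^2}4+a^2+\tau .$$
The vector $y_k-x_j$ is within $a+b/2$ of both $v_j$ and $v_k$. Moving $x_j$ in $X_j$ and $y_k$ in $Y_k$ therefore changes their squared distance by at most $C_1r(r+a+b)$. Apply the hypothesis to $(j,k)$ and to $(k,j)$. Since $\tau$ changes sign,
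$$\frac{s_j+s_k}2+\frac{b^2}4+|\tau|\le a^2+C_1r(r+a+b).$$
Using $C_1rb\le b^2/8+2C_1^2r^2$ and $\big||v_j|^2-|v_k|^2\big|\le s_j+s_k$, we conclude that
$$\rho(\omega_j,\omega_k)\le C_2(a+r). \tag{8}$$

Let $\theta>0$ be a constant depending only on $d$, chosen below. Split the family into at most $C$ classes such that, within each class, the midpoints are at most $\theta$ apart and a single coordinate $i$ satisfies $|v_k\cdot e_i|\ge1/(2\sqrt d)$ for all $k$. It suffices to treat one class. Let $\Pi$ be the projection onto $e_i^\perp$, and let $\Sigma_k\subset e_i^\perp$ be the ball of radius $r_k$ about $\Pi m_k$.

Suppose that $\Sigma_j$ meets $\Sigma_k$. Then $|\Pi(m_k-m_j)|\le2r$, and (5) gives
$$|(m_k-m_j)\cdot e_i|\le2\sqrt d\,\big(\rho(\omega_j,\omega_k)^2+2r\big).$$
By (8) and $r\le1$, it follows that $a\le C_3(r+a^2)$. Take $\theta=1/(2C_3)$. Then $a\le2C_3r$, so that $\rho(\omega_j,\omega_k)\le Lr$ with $L=C_2(2C_3+1)$.

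Now take $\kappa=\min\{1/8,1/(2L)\}$. Then $|r_j-r_k|\le r/2$, so $r_j/2\le r_k\le2r_j$. For fixed $j$, the balls $\mathcal B(\omega_k,r_j/6)$ with $\Sigma_k\cap\Sigma_j\ne\emptyset$ are therefore disjoint and lie in $\mathcal B(\omega_j,(2L+1)r_j)$. By (7) there are at most $C$ of them. The $\Sigma_k$ thus have bounded overlap. They lie in a fixed bounded subset of $e_i^\perp$, so their total $(d-1)$-dimensional volume is at most $C$. ∎

Fix this $\kappa$. We now refine until every ball carries little mass, in the manner of Birman and Solomyak [4]. That grading costs only a constant factor is the analogue of the mesh closure theorem of Binev, Dahmen, and DeVore [3]; see also [12]. We prove the version needed here directly.

**LEMMA 6.** *Let $\psi\in L^q$ and $\varepsilon>0$. Let $f$ be a plan, and let $\pi$ be the measure $f\,dx\,dy$ restricted to $W$. There is a $\kappa$-graded family of at most $C(1+\varepsilon^{-q}\|\psi\|_q^q)$ members such that the balls $\mathcal B(\omega_k,r_k)$ cover $W_0$ and*
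$$\pi(\mathcal B(\omega_k,r_k))\le\varepsilon r_k^{d-1}. \tag{9}$$

*Proof.* Start with the function $\ell_0=1$ on $W$. Given $\ell_n$, look for $\alpha\in W_0$ such that
$$\pi(\mathcal B(\alpha,t))>\varepsilon t^{d-1},\qquad\text{where } t=\ell_n(\alpha).$$
If there is none, stop. Otherwise *mark* one such ball and put
$$\ell_{n+1}=\min\{\ell_n,\ t/2+\kappa\rho(\cdot,\alpha)\}.$$
Each $\ell_n$ is $\kappa$-Lipschitz for $\rho$, with values in $[2^{-n},1]$.

We first bound the number of steps. Group the marked balls into generations according to $3h/4<t\le h$, where $h=1,\,3/4,\,(3/4)^2,\dots$. If $\mathcal B(\alpha',t')$ is marked after $\mathcal B(\alpha,t)$ and belongs to the same generation, then
$$3h/4<t'\le h/2+\kappa\rho(\alpha,\alpha').$$
So $\rho(\alpha,\alpha')>2h$, and the balls of one generation are disjoint.

By (2) and (6), the part of a marked ball on which $\psi(y)\le\varepsilon/(2c_1t^2)$ has $\pi$-measure at most $\varepsilon t^{d-1}/2$. Hence
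$$1\le\frac2\varepsilon\int_{\mathcal B(\alpha,t)}t^{1-d}\,1_{\{t^{-2}<2c_1\psi(y)/\varepsilon\}}\,d\pi .$$
Sum this over the first $n$ marked balls. A given haul lies in at most one ball of each generation. Since $d\ge2$, the sum of the integrands is bounded by a geometric series, and is at most $C(\psi(y)/\varepsilon)^{(d-1)/2}$. As $(d-1)/2=q-1$,
$$n\le C\varepsilon^{-q}\int\psi(y)^{q-1}\,d\pi\le C\varepsilon^{-q}\|\psi\|_q^q. \tag{10}$$
The process therefore stops. Call the final function $\ell$.

Next let $W_1=\{\omega\in W:\operatorname{dist}(m,\Omega)\le1\}$ and $\Phi_n=\int_{W_1}\ell_n^{-\nu}d\sigma$, so that $\Phi_0\le C$. Consider the step that marks $\mathcal B(\alpha,t)$, and write $\rho=\rho(\cdot,\alpha)$. The Lipschitz property gives $\ell_n\le t+\kappa\rho$, whence
$$\ell_{n+1}^{-\nu}-\ell_n^{-\nu}\le(t/2+\kappa\rho)^{-\nu}-(t+\kappa\rho)^{-\nu}\le Ct\,(t+\rho)^{-\nu-1}.$$
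Integrate over $\{\rho\le t\}$ and over the sets $\{2^{i-1}t<\rho\le2^it\}$, $i\ge1$. By (7), $\Phi_{n+1}-\Phi_n\le C\sum_{i\ge0}2^{-i}$. Together with (10), this yields
$$\int_{W_1}\ell^{-\nu}d\sigma\le C(1+\varepsilon^{-q}\|\psi\|_q^q). \tag{11}$$

For $\omega\in W_0$, the ball $\mathcal B(\omega,\ell(\omega)/3)$ lies in $W_1$, and $\ell\le2\ell(\omega)$ on it. By (7) it contributes at least $c$ to the integral in (11). So every disjoint family of such balls obeys the required bound on its size. Take a maximal one, with centres $\omega_k$, and set $r_k=\ell(\omega_k)$. This family is $\kappa$-graded, and (9) holds because the process has stopped. By maximality, each $\omega\in W_0$ has an index $k$ with
$$3\rho(\omega,\omega_k)\le\ell(\omega)+r_k\le2r_k+\kappa\rho(\omega,\omega_k).$$
Thus $\rho(\omega,\omega_k)\le r_k$. ∎

The theorems can now be assembled.

*Proof of Theorem 1.* (a) Let $\Delta>z-z_N$. By Lemma 2 there is a plan to which Lemma 3 applies. We show that $K_N(\psi)\le34\Delta$. If $\|g\|_1<2\Delta$, take $\lambda=0$. Otherwise choose $0=a_0<\dots<a_n\le1$ with
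$$\int_{a_{j-1}}^{a_j}g=2\Delta\quad(1\le j\le n),\qquad\int_{a_n}^1g<2\Delta .$$
A brick of $S_j$ has $\varphi$-mass at most $2\Delta w_j^{q-1}$, while the set $E$ of Lemma 3 satisfies $\varphi(S_j\cap E)\ge\Delta$. So $E$ contains at least $w_j^{1-q}/2$ bricks of $S_j$, and
$$\sum_{j=1}^n w_j^{1-q}\le2\cdot4^{d-1}N .$$
Put $\lambda_j=2\Delta/w_j$. By monotonicity, $g\le\lambda_j$ on $(a_j,1)$. Hence $\|(\psi-\lambda_1)_+\|_1\le2\Delta$, and
$$\|\min(\psi,\lambda_1)\|_q^q\le2\Delta\lambda_1^{q-1}+\sum_{j=1}^n2\Delta\lambda_j^{q-1}\le4^d(2\Delta)^qN .$$
Since $d/q<2$, we get $K_N(\psi)\le2\Delta(1+4^{d/q})\le34\Delta$.

(b) Let $\Delta>z-z_N$ again, and take $a_j=j/n$. Each brick has volume $n^{-q}$, so Lemma 3 gives
$$\|\varphi\|_1\le n\Delta+4^{d-1}Nn^{-q}\|\varphi\|_\infty . \tag{12}$$
Choose the least $n$ for which the last term is at most $\|\varphi\|_1/2$. Then $\Delta\ge\|\varphi\|_1/(2n)\ge c_\varphi N^{-1/q}$.

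(c) Suppose first that $0<\|\psi\|_q<\infty$. Let $\varepsilon>0$, and take a plan with $V(f)\ge z-\varepsilon$. Let $(\omega_k,r_k)$, $k\le M$, be the family of Lemma 6. By (6), the products $X_k\times Y_k$ cover $W_0$. Cover the hauls in $\Omega\times\Omega$ of length less than $1/2$ by at most $C$ further products $X_k\times Y_k$, $k>M$, each containing such a haul and having cubes of diameter at most $1/4$ as factors. On these further products, $|x-y|\le1$.

Split $\{(x,y)\in\Omega\times\Omega:|x-y|\le1\}$ into disjoint Borel sets $F_k\subset X_k\times Y_k$, with $F_k\subset\mathcal B(\omega_k,r_k)$ for $k\le M$. Put $\mu_k=\iint_{F_k}f$, and discard the indices with $\mu_k=0$. Then $\sum\mu_k=V(f)$, and $\mu_k\le\varepsilon r_k^{d-1}$ for $k\le M$.

There are disjoint sets $P_k\subset X_k\cap\Omega$ with $\varphi(P_k)=\mu_k$. Indeed, let $E$ be an atom of the finite algebra generated in $\Omega$ by the $X_k$. The numbers $\iint_{F_k\cap(E\times\Omega)}f$ add up to at most $\varphi(E)$, and the $k$th vanishes unless $E\subset X_k$. Cut from $E$, by parallel hyperplanes, disjoint pieces whose $\varphi$-masses are the nonzero numbers in this list. Let $P_k$ be the union of the pieces with index $k$. In the same way we obtain disjoint sets $Q_k\subset Y_k\cap\Omega$ with $\psi(Q_k)=\mu_k$. Adding what remains of $\Omega$ as one more cell on each side gives a mesh $\mathcal M_0$.

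Let $(A,B)$ be a minimal cut of (P2) on $\mathcal M_0$, and let $I=\{k:P_k\subset A,\ Q_k\subset B\}$. For $j,k\in I$ the pair $(P_j,Q_k)$ is not allowed, so $X_j\times Y_k$ contains two points at distance greater than 1. Taking $j=k$ shows that $I\subset\{1,\dots,M\}$. Lemma 5 now applies to the subfamily indexed by $I$, and (4) gives
$$z^-(\mathcal M_0)\ge\sum_{k\notin I}\mu_k\ge V(f)-\varepsilon\sum_{k\in I}r_k^{d-1}\ge z-C\varepsilon .$$

Next take sets $A',B'$ as in the second part of Lemma 1. Split each source cell by $A'$ and each target cell by $B'$, and call the new mesh $\mathcal M$. By (4), $z^+(\mathcal M)\le z+\varepsilon$. Also $z^-(\mathcal M)\ge z^-(\mathcal M_0)$, since flows can be divided proportionally among the parts. Thus $G(\mathcal M)\le C\varepsilon$, and $\mathcal M$ has size at most $C_4(1+\varepsilon^{-q}\|\psi\|_q^q)$, with $C_4=C_4(d,R)$.

For $N\ge2C_4$, the choice $\varepsilon=(2C_4/N)^{1/q}\|\psi\|_q$ gives a mesh of size $N$ with
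$$G(\mathcal M)\le CN^{-1/q}\|\psi\|_q. \tag{13}$$
If $N<2C_4$ or $\psi=0$, every mesh of size $N$ satisfies (13), because $G(\mathcal M)\le\|\psi\|_1\le C\|\psi\|_q$.

For general $\psi$, apply (13) to the data $\varphi$ and $\min(\psi,\lambda)$. By (4), restoring $\psi$ does not decrease $z^-$, and increases $z^+$ by at most $\|(\psi-\lambda)_+\|_1$. Taking the infimum over $\lambda$ completes the proof. ∎

*Proof of the Corollary.* For $g=h1_{(0,w)}$ in Theorem 1(a), one has $K_N(\psi)=h\min\{w,(w/N)^{1/q}\}$.

If $p\ge q$, then $\gamma=1/q$. The choice $h=w=1$ gives the lower bound, and $K_N(\psi)\le N^{-1/q}\|\psi\|_q\le CN^{-1/q}$ gives the upper bound.

If $p<q$, take $w=N^{-1/(q-1)}$ and $h=w^{-1/p}$. The example has $L^p$ norm 1 and $K_N=w^{1-1/p}=N^{-\gamma}$. For any $\psi$ with $\|\psi\|_p\le1$, the choice $\lambda=h$ gives
$$K_N(\psi)\le h^{1-p}+N^{-1/q}h^{1-p/q}=2N^{-\gamma}.\qquad∎$$

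*Proof of Theorem 2.* (a) Combine Lemma 1 with Hölder's inequality.

(b) Let $n$ be the least positive integer with $n^d\ge2N$, and let $w=1/n$. Write $P(x)$ for the cell of $\mathcal P$ containing $x$, and put
$$F_i=\Big\{x\in(0,1]^d:\ x_i>w+\inf_{u\in P(x)}u_i\Big\}.$$
The points of $P\cap(0,1]^d$ that belong to no $F_i$ lie in a cube of side $w$. So $|\bigcup F_i|\ge1-Nw^d\ge1/2$. Hence there are $i$ and $a$ such that $E=F_i\cap\{a<x_i\le a+w\}$ has $|E|\ge w/(2d)$.

Take $\varphi=|E|^{-1/p}1_E$ and $\psi=\varphi(\cdot-e_i)$. Every cell of $\mathcal P$ that meets $E$ contains a point $u$ with $u_i<a$, whereas $y_i>a+1$ on $E+e_i$. Thus $z^-(\mathcal M)=0$, while $z=|E|^{1-1/p}$ by Lemma 2.

(c) Let $f$ be the plan (3) of an optimal solution of (P2). Put $\Delta=1-z^-(\mathcal M)$, which is at most $G(\mathcal M)$ by Lemma 2, and take $a_j=j/n$. Let $\mathcal P_j$ consist of the cells that meet $S_j$ and send positive mass to $H_j$. By the first paragraph of the proof of Lemma 3, they cover $S_j$ except for a set of $\varphi$-mass at most $\Delta$.

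A cell of $\mathcal P_j$ lies entirely within distance 1 of some point of $H_j$, and hence in $\{x_1>a_{j-1}\}$. So $S_j$ is the first slab it meets, and the families $\mathcal P_j$ are disjoint. If $h_P$ is the side of $P$, then $\sum h_P^d=|\Omega|$, and Hölder's inequality gives
$$1-n\Delta\le\frac1n\sum_Ph_P^{d-1}\le\frac{CN^{1/d}}n .$$
Choosing $n=\lceil2CN^{1/d}\rceil$ yields $\Delta\ge1/(2n)$. ∎

## 3. Numerical Results

We illustrate the bounds on a planar example in which both programs can be solved by hand. Let $\varphi$ and $\psi$ be the indicator functions of $[0,1)^2$ and $[1,2)\times[0,1)$. Then $z=1$, and $z^+=1$ on every mesh.

Divide each square into $n\ge3$ equal columns and $k$ equal rows. In (P2), the first two source columns belong to no allowed pair with a cell of the target square. Every other source cell can be moved $n-2$ columns to the right, provided that $(1-1/n)^2+1/k^2\le1$. The gap is therefore exactly $2/n$ whenever
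$$k\ge n/\sqrt{2n-1}.$$
Squares have $k=n$, although about $\sqrt{n/2}$ rows give the same enclosure.

In the other direction, let $\Delta$ be such that $0.6/\Delta$ is an integer. Inequality (12), with that many slabs, shows that any plan of value at least $1-\Delta$ has rank at least $0.1\,(0.6/\Delta)^{3/2}$. Table I compares the three counts.

**TABLE I**

| Gap | Squares | Rectangles | Lower bound |
|---|---:|---:|---:|
| 10% | 400 | 80 | 2 |
| 1% | 40,000 | 2,200 | 47 |
| 0.1% | 4,000,000 | 64,000 | 1,470 |
| 0.01% | 400,000,000 | 2,020,000 | 46,476 |

*The middle columns count the cells in each region. The last column bounds from below the size of any mesh, and the rank of any plan, with the stated accuracy.*

The barrier does not depend on a special distance between the regions. Move the target square to $[2-b,3-b)\times[0,1)$, where $0<b\le1$. Only the strip $[1-b,1)\times[0,1)$ and its translate by $e_1$ can then exchange soil, so Theorem 1(b) applies to these strips. Together with Theorem 1(c), this shows that $G_N$ and $z-z_N$ are of exact order $N^{-2/3}$ for every such $b$.
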